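# Touring Hyperplanes in High Dimension – Possible Lengths and PosSLP-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Polishchuk and Mitchell used a second order cone program to approximate a shortest tour of a sequence of convex bodies in $\mathbb{R}^d$. We study the obstacles to solving their problem exactly, when the metric is Euclidean, the dimension is part of the input, and the endpoints of the tour are free.

We first determine all possible answers for rational polyhedra. A number $L>0$ is the length of a shortest tour if and only if $L$ is algebraic and every real conjugate of $L^2$ lies in $(0,L^2]$. Hyperplanes already produce all these numbers.

We then show that comparing the optimal length with an integer is PosSLP-hard, that is, at least as hard as finding the sign of an integer given by an arithmetic circuit. This holds for hyperplanes with normals in $\{-1,0,1\}^d$, and for pairwise disjoint polytopes, with all data in unary. For hyperplanes it is also PosSLP-hard to locate the start of an optimal tour to within distance $1/3$.

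Finally, the construction gives unconditional examples, of size polynomial in $n$, in which a tour is within $2^{-2^n}$ of optimal and yet starts at distance more than $1/2$ from the start of every optimal tour.

## 1 Introduction

A *tour* of closed convex sets $\mathcal B_1,\dots,\mathcal B_K\subseteq\mathbb{R}^d$ is a sequence of points $x_k\in\mathcal B_k$. Its *links* are the vectors $x_{k+1}-x_k$, and its length is the sum of their Euclidean norms. We write OPT for the minimum length. Convex polygons in the plane can be toured exactly on a real RAM [8]. For segments in $\mathbb{R}^3$ there is an exact exponential-time algorithm [16], and for skew lines there is an approximation whose time is doubly logarithmic in $1/\epsilon$ [5]. See [7, 15] for recent algorithms in low dimensions. Polishchuk and Mitchell [14] allowed any dimension and free endpoints, and obtained an $\epsilon$-approximate tour in time polynomial in the size of the instance and $\log(1/\epsilon)$. Their method is used, for example, to compute geodesics in cubical complexes [2].

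One would like to improve this in three ways: to write down the optimal length, to compare it exactly with a given number, and to approximate the position of the optimal tour as well as its length. Two obstacles are known. Bajaj [3, 4] showed that shortest path and location problems lead to numbers of high degree, which need not be expressible by radicals. Also, even for a sequence of points, exact comparison involves a sum of square roots.

We sharpen the first obstacle to a characterization of the lengths that occur for rational polyhedra, over all dimensions (Theorem 2). It resembles Lind's characterization of the spectral radii of nonnegative integer matrices [11]. We raise the second obstacle to PosSLP-hardness (Theorem 3), and prove the same for approximating the position (Theorem 4). All our constructions use unbounded dimension and free endpoints.

PosSLP asks whether a straight-line program over $+,-,\times$, starting from the constant 1, computes a positive integer. An oracle for it simulates, on binary inputs, every polynomial-time algorithm with unit-cost exact rational arithmetic, and it compares sums of square roots [1]. PosSLP is not known to be in NP, nor proved to be outside P; a conditional hardness result is given in [6].

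The closest earlier result is the PosSLP-hardness of semidefinite feasibility, due to Tarasov and Vyalyi [17]. They couple a conic program with the dual of another one. A tour of hyperplanes offers much less: its constraints are linear, each involves one vertex, and vertices interact only through the length of the path. Hardness of approximating a solution, as opposed to approximately satisfying its defining conditions, was established for Nash equilibria by Etessami and Yannakakis [9].

## 2 Tours from Quadratic Forms

All our instances come from one construction, which encodes the maximum of several quadratic forms. Coordinates are switched off and on along the tour, as they are along geodesics in tree space [12]. The two free ends impose linear relations among these coordinates.

### 2.1 The Bodies

Let $Q_1,\dots,Q_m$ be quadratic forms in $z=(z_0,y)$, where $y\in\mathbb{R}^\nu$. Let $e_0,\dots,e_\nu$ be the unit vectors of $\mathbb{R}^{\nu+1}$. Suppose that
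$$Q_{i+1}-Q_i=U_i-V_i\quad(1\le i<m),\qquad Q_1=C+V_1+\dots+V_{m-1},\tag{1}$$
where $C,U_i,V_i$ are given as sums of squares of rational linear forms, and the linear forms in $C$ span all linear forms in $z$.

List all these linear forms, with repetitions, as $\ell_1,\dots,\ell_d$. Each gets its own coordinate of $\mathbb{R}^d$. A coordinate coming from $V_i$ is *active* at steps $1,\dots,i$. One coming from $U_i$ is active at steps $i+1,\dots,m$. One coming from $C$ is active at all steps and is called *permanent*.

Let $p_i(z)\in\mathbb{R}^d$ have $r$-th coordinate $\ell_r(z)$ if $r$ is active at step $i$, and 0 otherwise. By (1),
$$\|p_i(z)\|^2=Q_i(z).$$

Fix a rational $R>0$. The hyperplanes $H_1,\dots,H_K$ are listed in $m+1$ blocks:

- Block 0 consists of $\langle x,p_1(e_a)\rangle=0$ for $a=\nu,\nu-1,\dots,0$.
- Block $i$, for $0<i<m$, consists of the coordinate hyperplanes for the coordinates from $V_i$, followed by those for the coordinates from $U_i$.
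- Block $m$ consists of $\langle x,p_m(e_0)\rangle=R$, followed by $\langle x,p_m(e_a)\rangle=0$ for $a=1,\dots,\nu$.

Let $\mathcal A_i$ be the intersection of the hyperplanes in block $i$. A tour of $\mathcal A_0,\dots,\mathcal A_m$ gives a tour of $H_1,\dots,H_K$ with the same start and no greater length: use each vertex once for every hyperplane in its block.

### 2.2 A Tour

Fix a point $z^*=(1,y^*)$ and a number $\Phi>0$. Suppose there are $\lambda_i\ge0$ with
$$\sum_i\lambda_i=1,\qquad Q_i(z^*)=\Phi\ \text{ whenever }\lambda_i>0,\qquad \sum_i\lambda_i\nabla_yQ_i(z^*)=0.\tag{2}$$
Consider a path $\xi_0,\dots,\xi_m$ with links
$$\xi_i-\xi_{i-1}=\frac R\Phi\,\lambda_i\,p_i(z^*).\tag{3}$$
Its length is $R/\sqrt\Phi$.

Translate the path so that every coordinate from $V_i$ or $U_i$ vanishes at $\xi_i$. This is one condition for each non-permanent coordinate, and it gives $\xi_i\in\mathcal A_i$ for $0<i<m$. Since the permanent forms span, a further translation in the permanent coordinates gives $\xi_0\in\mathcal A_0$.

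For every $z$ we now have $\langle\xi_0,p_1(z)\rangle=0$ and $\langle\xi_i,p_{i+1}(z)-p_i(z)\rangle=0$. Summation by parts gives
$$\langle\xi_m,p_m(z)\rangle=\sum_i\langle\xi_i-\xi_{i-1},p_i(z)\rangle=\frac R\Phi\sum_i\lambda_i\langle p_i(z^*),p_i(z)\rangle .$$
The last sum is a linear form in $z$. By (2) it vanishes at $e_1,\dots,e_\nu$ and equals $\Phi$ at $z^*$, so it is $\Phi z_0$. Hence $\xi_m\in\mathcal A_m$, and the path is a tour.

### 2.3 A Matching Lower Bound

Let $z^{(a)}$ be $z^*$ with coordinates $0,\dots,a-1$ replaced by zero. Suppose that
$$Q_i(z^*)\le\Phi\ \ (1\le i\le m),\qquad Q_1(z^{(a)}),\,Q_m(z^{(a)})<\Phi\ \ (1\le a\le\nu).\tag{4}$$

We define vectors $q_0=0,q_1,\dots,q_K=0$ so that $q_k-q_{k-1}$ is normal to $H_k$. In block 0 we add the vectors $z^*_ap_1(e_a)$ one by one, reaching $p_1(z^*)$. In block $i$ we change one coordinate at a time, passing from $p_i(z^*)$ to $p_{i+1}(z^*)$. In block $m$ we subtract the vectors $z_a^*p_m(e_a)$ one by one.

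Within a middle block, coordinates are switched off before any are switched on. So each $q_k$ is either $p_1(z^{(a)})$ or $p_m(z^{(a)})$ with $a\ge1$, or some $p_i(z^*)$ with a (possibly empty) set of coordinates replaced by zero. By (4), $\|q_k\|^2\le\Phi$.

Only one hyperplane misses the origin. Therefore every tour of $H_1,\dots,H_K$ satisfies
$$R=\sum_{k=1}^K\langle q_{k-1}-q_k,x_k\rangle=\sum_{k=1}^{K-1}\langle q_k,x_{k+1}-x_k\rangle\le\sqrt\Phi\,\sum_{k=1}^{K-1}\|x_{k+1}-x_k\| .$$
Together with Section 2.2 and the equality case of Cauchy–Schwarz, this proves the following.

**Lemma 1** *Assume (1), (2) and (4). Then both $H_1,\dots,H_K$ and $\mathcal A_0,\dots,\mathcal A_m$ have $\mathrm{OPT}=R/\sqrt\Phi$. In every shortest tour of the hyperplanes, a nonzero link $x_{k+1}-x_k$ has $\|q_k\|^2=\Phi$ and points in the direction of $q_k$.*

### 2.4 Enforcing Equations

We will always obtain (2) as follows. Let $h_1,\dots,h_\nu$ be polynomials in $y$ of degree at most 2 that vanish at $y^*$. Let $\hat h_j(z)=z_0^2h_j(y/z_0)$. For a quadratic form $F$, the *family* $F\pm\hat h_j$ is the list
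$$Q_{2j-1}=F+\hat h_j,\qquad Q_{2j}=F-\hat h_j\qquad(1\le j\le\nu).$$
If
$$\nabla_yF(z^*)+\sum_j\mu_j\nabla h_j(y^*)=0\quad\text{with all }|\mu_j|<1/\nu,\tag{5}$$
then (2) holds with $\Phi=F(z^*)$ and the positive multipliers
$$\lambda_{2j-1}=\frac1{2\nu}+\frac{\mu_j}2,\qquad\lambda_{2j}=\frac1{2\nu}-\frac{\mu_j}2 .\tag{6}$$

## 3 Possible Lengths

A polyhedron is *rational* if it is defined by finitely many linear inequalities with rational coefficients. It may be unbounded or have empty interior. Nonempty polyhedra always have a shortest tour, because the possible tuples of links form a polyhedron, and hence a closed set.

### 3.1 A Restriction

Let $L>0$ be the optimal length for a sequence of rational polyhedra, and let $\alpha=1/L^2$. The set $\{\alpha\}$ is definable over $\mathbb{Q}$, so $\alpha$ is algebraic by the Tarski–Seidenberg theorem. We show that $\alpha$ is the smallest of its real conjugates.

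Fix a shortest tour, with links $v_i$. Replace each polyhedron by the affine hull of its smallest face containing the corresponding vertex. The tour remains locally optimal, and so by convexity it remains optimal. Parametrizing these rational affine spaces, we get
$$L=\min_u\sum_i\|A_iu+b_i\|$$
with rational $A_i$ and $b_i$.

Let $I=\{i:v_i\ne0\}$. Zero is a subgradient at the optimum, so there are vectors $\pi_i$ with $\sum_iA_i^T\pi_i=0$ and $\pi_i=v_i/\|v_i\|$ for $i\in I$. It follows that $\sum_i\langle\pi_i,b_i\rangle=\sum_i\langle\pi_i,v_i\rangle=L$.

Consider the tuples $(w_i)$ with $\sum_iA_i^Tw_i=0$ and $\sum_i\langle w_i,b_i\rangle=1$. Let $\mathcal W$ be their projection onto the components indexed by $I$. This is a rational affine space. It contains $w^*=(\pi_i/L)_{i\in I}$, and every $w\in\mathcal W$ satisfies $\sum_{i\in I}\langle w_i,v_i\rangle=1$. Cauchy–Schwarz now gives:

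$(*)$ If a real point $w\in\mathcal W$ has $\|w_i\|^2=\beta$ for all $i\in I$, then $\beta\ge\alpha$, with equality only for $w=w^*$.

In particular $w^*$ is definable over $\mathbb{Q}(\alpha)$, so its coordinates are algebraic. They generate a real number field $E$ that contains $\alpha$.

Consider the embeddings of $E$ in $\mathbb{C}$ that fix $\mathbb{Q}(\alpha)$. By $(*)$, the only real one is the identity. The others come in complex conjugate pairs. Hence the degree $[E:\mathbb{Q}(\alpha)]$ is odd.

Now let $\beta$ be a real conjugate of $\alpha$. A real polynomial of odd degree has a real root, so the embedding $\alpha\mapsto\beta$ extends to a real embedding of $E$. This embedding sends $w^*$ to a real point of $\mathcal W$ whose components all have squared norm $\beta$. By $(*)$, $\beta\ge\alpha$.

### 3.2 Realizing a Number

Conversely, let $\alpha>0$ be algebraic and the smallest of its real conjugates. Let $P(t)=\sum_kc_kt^k$ be its minimal polynomial, of degree $\nu$. Put $z(t)=(1,t,\dots,t^\nu)$ and $z^*=z(\alpha)$. We interpolate a sum of squares and then perturb its Gram matrix to a rational one, a technique from [10, 13].

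Let $\mathcal G$ be the set of real quadratic forms $G$ with
$$G(z(t))\equiv t\pmod{P(t)}.$$
It is an affine space defined by rational equations, and $G(z^*)=\alpha$ for every $G\in\mathcal G$. We first find a positive definite $G_0\in\mathcal G$ with $\nabla_yG_0(z^*)=0$.

Let $P_1=P/(t-\alpha)$. Choose a real polynomial $s_0$ of degree less than $\nu-1$ with $(t-\alpha)s_0\equiv1\pmod{P_1}$; if $\nu=1$, take $s_0=0$. Every real root of $P_1$ exceeds $\alpha$, so $s_0$ is positive at these roots. Thus $s_0/P_1^2$ tends to $+\infty$ at its real poles and to 0 at infinity, and is bounded below. For large $c$, the polynomial $s=s_0+cP_1^2$ is therefore positive on $\mathbb{R}$ and has degree $2\nu-2$.

For small $\delta>0$, the polynomial $s-\delta\sum_{k<\nu}t^{2k}$ is nonnegative, so it is a sum of squares. Hence $s=\sum_{j\ge1}s_j^2$, where the $s_j$ span the polynomials of degree less than $\nu$. Write $(t-\alpha)s_j(t)=\varphi_j(z(t))$ with linear forms $\varphi_j$. These forms span the linear forms that vanish at $z^*$. So
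$$G_0=\alpha z_0^2+\sum_j\varphi_j^2$$
is positive definite and has $\nabla_yG_0(z^*)=0$. It lies in $\mathcal G$, since
$$G_0(z(t))-t=(t-\alpha)\big((t-\alpha)s-1\big)$$
is divisible by $P$.

Next take the equations
$$h_j=y_{j+1}-y_1y_j\quad(1\le j<\nu),\qquad h_\nu=c_0+c_1y_1+\dots+c_\nu y_\nu .$$
They vanish at $y^*$, and their Jacobian there is nonsingular. Indeed, the first $\nu-1$ gradients annihilate only the multiples of the tangent to $(t,\dots,t^\nu)$, and the last gradient takes the value $P'(\alpha)\ne0$ on that tangent.

We use the family $R^2G\pm\hat h_j$. The differences $Q_{i+1}-Q_i$ are rational and do not depend on $R$ or $G$. A rational quadratic form can be diagonalized over $\mathbb{Q}$, and a positive rational is a sum of rational squares. So we can fix $U_i$ and $V_i$ as in (1).

Fix an integer $R>0$ for which $R^2G_0+\hat h_1-\sum_iV_i$ is positive definite. Rational forms are dense in $\mathcal G$, so we can choose a rational $G\in\mathcal G$ as close to $G_0$ as we like. If it is close enough, then:

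- $C=R^2G+\hat h_1-\sum_iV_i$ is positive definite, which gives (1);
- $R^2\nabla_yG(z^*)$ is so small that (5) holds, which gives (2) with $\Phi=R^2\alpha$.

All $Q_i(z^*)$ equal $\Phi$. To get the rest of (4), substitute $y=y'+z_0\bar y$ for a rational $\bar y$ close to $y^*$. This preserves (1), (2) and the restrictions of the forms to $z_0=0$, and it makes the new $y^*$ arbitrarily small. Lemma 1 now gives $\mathrm{OPT}=1/\sqrt\alpha$.

Finally, all $\lambda_i$ are positive, and some permanent form is nonzero at $z^*$. By (3), its coordinate is strictly monotone along the tour, so the vertices $\xi_i$ are distinct. Intersecting each $\mathcal A_i$ with a small rational box around $\xi_i$ gives pairwise disjoint polytopes with the same optimal length.

Restating the condition on $\alpha=1/L^2$ in terms of $L^2$, we have proved:

**Theorem 2** *For a real number $L>0$ the following are equivalent, where the dimension is unrestricted and the endpoints are free.*

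1. *$L$ is the optimal tour length of a sequence of rational polyhedra.*
2. *$L$ is the optimal tour length of a sequence of rational hyperplanes.*
3. *$L$ is the optimal tour length of a sequence of pairwise disjoint rational polytopes (not necessarily full-dimensional).*
4. *$L$ is algebraic, and every real conjugate of $L^2$ lies in $(0,L^2]$.*

For example, $\sqrt[3]2$ and the real root of $t^5-t-1$ are optimal tour lengths of rational hyperplanes. The numbers $\sqrt2-1$ and $\sqrt[4]2$ are not, in any dimension.

## 4 Hardness Results

We reduce from PosSLP. The input is a program $g_0=1$, $g_k=g_a\circ g_b$ for $k=1,\dots,n$, where $a,b<k$ and $\circ\in\{+,-,\times\}$. The question is whether $g_n>0$. By appending steps that compute $2g_n-1$, we may assume that the output is nonzero.

The difficulty is that the forms in Section 2 are positive definite. Every intermediate value of the computation contributes to the length of the tour, and these contributions could drown out the output. We therefore compute in such a way that their total is known exactly.

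### 4.1 Arithmetic with a Conserved Norm

We use the parameters
$$\nu=n(n+1)(n+2),\quad S=13\nu(n+3),\quad W=16\nu S,\quad\rho=\frac1{6\nu W},\quad\Gamma=\frac{32}{\rho^2},\quad M=\Gamma W .$$
The numbers $\nu,S,W,1/\rho,\Gamma,M$ are integers bounded by a polynomial in $n$. Below, $\|B\|$ is the Frobenius norm of a matrix $B$.

Let $\gamma_k=(g_0,\dots,g_k,0,\dots,0)\in\mathbb{R}^{n+1}$. For $1\le k\le n$ define a linear map $T_k$ from $(n+1)\times(n+1)$ matrices to vectors, with indices starting at 0. Put $(T_kB)_j=B_{0j}/4$ for $j\ne k$, and
$$(T_kB)_k=\begin{cases}B_{ab}/4&\text{if }g_k=g_ag_b,\\ (B_{0a}\pm B_{0b})/4&\text{if }g_k=g_a\pm g_b.\end{cases}$$
Then $T_k(\gamma_{k-1}\gamma_{k-1}^T)=\gamma_k/4$. The matrix of $T_k$ has absolute row sums at most $1/2$ and absolute column sums at most $3/4$. So $T_k^TT_k$ has absolute row sums at most $3/8$, and $\|T_kB\|\le\|B\|$.

The unknown $y\in\mathbb{R}^\nu$ consists of vectors $D_k\in\mathbb{R}^{n+1}$ and $(n+1)\times(n+1)$ matrices $B_k$, for $0\le k<n$. We abbreviate $X_0=\rho\gamma_0$ and $X_k=T_kB_{k-1}$. The polynomials $h_1,\dots,h_\nu$ are the entries of
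$$B_k-X_k(X_k+D_k)^T,\qquad D_k-X_k+B_kX_k\qquad(0\le k<n).\tag{7}$$
Each has degree at most 2, and the absolute values of its coefficients sum to at most $n+3$.

Substitution shows that the following recursion defines a common zero $y^*$:
$$D_k=\frac{1-\|X_k\|^2}{1+\|X_k\|^2}\,X_k,\qquad B_k=\frac{2X_kX_k^T}{1+\|X_k\|^2}.$$
At this point,
$$\|D_k\|^2+\|B_k\|^2=\|X_k\|^2 .\tag{8}$$
In particular, all $X_k$, $D_k$ and $B_k$ have norm at most $\rho$. We need three more facts.

*The output.* Let $w(y)$ be the last coordinate of $X_n$, and let $w^*=w(y^*)$. By induction, $X_k$ is a positive multiple of $\gamma_k$ at $y^*$. Also $2\|X_{k+1}\|\le2\|B_k\|\le(2\|X_k\|)^2$. Thus
$$\operatorname{sign}w^*=\operatorname{sign}g_n,\qquad 0<2|w^*|\le2^{-2^n}.\tag{9}$$

*The conserved quantity.* Define the quadratic form
$$N(y)=\sum_{k=0}^{n-1}\big(\|D_k\|^2+\|B_k\|^2\big)-\sum_{k=1}^{n-1}\|X_k\|^2 .$$
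By (8) the sum telescopes at $y^*$, so $N(y^*)=\rho^2$ for every program.

The *margin* of a row of a symmetric matrix is its diagonal entry minus the absolute values of its other entries. The matrix of $N$ is the identity minus diagonal blocks $T_k^TT_k$. So its margins are at least $5/8$, and its absolute row sums are at most $11/8$. The latter bound gives $\|\nabla N(y^*)\|_1\le3\nu\rho$.

*The Jacobian.* Let $J$ be the Jacobian of (7) at $y^*$, with the equations ordered like the unknowns. The leading terms $B_k$ and $D_k$ contribute the identity. The term $X_k$ contributes at most $1/2$ to an absolute row sum. The products contribute at most $2(n+1)\rho\le1/6$. Hence $J$ differs from the identity by at most $2/3$ in the row-sum norm, and
$$\|J^{-1}\|_\infty\le3.\tag{10}$$

### 4.2 The Forms

For $\sigma=\pm1$ let
$$F_\sigma=M^2z_0^2+M\big(N-\rho^2z_0^2\big)+\sigma\Gamma wz_0,$$
and let $\mathcal Q_\sigma$ be the family $F_\sigma\pm12\nu\Gamma\hat h_j$. All coefficients are even integers, so the forms have integer matrices. At $z^*=(1,y^*)$, every form of $\mathcal Q_\sigma$ has the value
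$$\Phi_\sigma=M^2+\sigma\Gamma w^* .$$

Our list $Q_1,\dots,Q_m$ will be either $\mathcal Q_+$, or $\mathcal Q_+$ followed by $\mathcal Q_-$. In both cases $m\le4\nu$. We check the conditions of Section 2.

*Condition (2).* For $\mathcal Q_\sigma$, equation (5) reads
$$\nabla(WN+\sigma w)(y^*)+12\nu J^T\mu=0.$$
The gradient has $\ell_1$-norm at most $3W\nu\rho+1/2=1$. By (10),
$$\|\mu\|_1\le\frac1{4\nu}.\tag{11}$$
So (2) holds with $\Phi=\Phi_\sigma$, using the multipliers (6) on $\mathcal Q_\sigma$ and zero on any other forms.

*Condition (1).* An integer symmetric matrix $A$ with margins $\delta_a\ge0$ has the decomposition
$$z^TAz=\sum_{a<b}|A_{ab}|\,\big(z_a+\operatorname{sign}(A_{ab})z_b\big)^2+\sum_a\delta_az_a^2 .\tag{12}$$
Counting repetitions, this is a sum of at most $\operatorname{tr}A$ squares of linear forms with coefficients in $\{-1,0,1\}$.

Let $V_i$ be $z_0^2$ plus the diagonal form whose entries are the absolute row sums of $Q_{i+1}-Q_i$. Then $V_i$ and $U_i=Q_{i+1}-Q_i+V_i$ have nonnegative margins.

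The absolute coefficients of $\sigma wz_0\pm12\nu\hat h_j$ sum to at most $S$. Therefore $C=Q_1-\sum_iV_i$ differs from $M^2z_0^2+MN$ by a form whose absolute coefficients sum to at most
$$M\rho^2+\Gamma S+(m-1)(2\Gamma S+1)\le2m\Gamma S\le M/2 .$$
So all margins of $C$ are at least $M/8\ge2$.

We apply (12) to $C$, $U_i$ and $V_i$. Every $z_a$ then occurs at least twice among the permanent forms, and (1) holds.

*Condition (4).* After setting $z_0=0$, the absolute coefficients of any $Q_i$ sum to at most $2\nu M$. So for $a\ge1$ we have $Q_i(z^{(a)})\le2\nu M\rho^2\le M<\Phi_\pm$. Thus (4) holds with $\Phi=\max_iQ_i(z^*)$.

We take $R=M^2$. The dimension and the number of hyperplanes are polynomial in $n$, and the instance can be built in polynomial time. All normals lie in $\{-1,0,1\}^d$. One right-hand side is $M^2$ and the others are zero.

Since $\Gamma\le M$, we have $|\Phi_\sigma/M^2-1|\le|w^*|/M\le1/(2M)$. This gives
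$$\Big|\frac{M^2}{\sqrt{\Phi_\sigma}}-M\Big|\le|w^*|,\qquad\Big|\frac{M^2}{\Phi_\sigma}-1\Big|\le\frac1M .\tag{13}$$

### 4.3 The Length of the Tour

Use the list $\mathcal Q_+$, so that $m=2\nu$. By Lemma 1,
$$\mathrm{OPT}=\frac{M^2}{\sqrt{M^2+\Gamma w^*}} .$$
By (9), $\mathrm{OPT}<M$ if $g_n>0$, and $\mathrm{OPT}>M$ if $g_n<0$. By (13), the difference is at most $|w^*|$.

To obtain disjoint polytopes, we locate the tour (3) approximately without knowing $y^*$. Its length is at most $2M$, and each non-permanent coordinate vanishes somewhere on it. So these coordinates are at most $2M$ in absolute value.

Set aside one permanent coordinate $r$ with $\ell_r=z_0$. To achieve $\xi_0\in\mathcal A_0$, use one other permanent copy of each $z_a$, and let the remaining permanent coordinates of $\xi_0$, including $r$, be zero. The whole tour then lies in the cube $\|x\|_\infty\le2M(d+1)$.

Coordinate $r$ of $\xi_i$ is $(M^2/\Phi_+)(\lambda_1+\dots+\lambda_i)$. By (6), (11) and (13), it differs from $i/m$ by at most
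$$\frac1{4m}+\frac1M\le\frac1{3m}.$$
Intersect $\mathcal A_i$ with the cube, and with the slab in which coordinate $r$ is within $1/(3m)$ of $i/m$. The resulting polytopes are pairwise disjoint and contain the vertices of the tour. So their optimal length is unchanged.

**Theorem 3** *With the dimension part of the input and free endpoints, deciding whether $\mathrm{OPT}\le M$ for a given integer $M$ is PosSLP-hard under polynomial-time many-one reductions. This holds with all integers written in unary, in each of the following cases:*

1. *the bodies are hyperplanes with normals in $\{-1,0,1\}^d$, all but one passing through the origin;*
2. *the bodies are pairwise disjoint polytopes (not necessarily full-dimensional).*

*In both cases there are instances of size polynomial in $n$ with $0<|\mathrm{OPT}-M|\le2^{-2^n}$.*

### 4.4 The Position of the Tour

Now use $\mathcal Q_+$ followed by $\mathcal Q_-$. Lemma 1 applies with $\Phi=\max(\Phi_+,\Phi_-)$. The tiny number $w^*$ will decide in which half of the sequence the tour does all of its travelling.

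The form $V_{2\nu}$ contains a copy of $z_0^2$. Call its coordinate the *marker*, and list it last among the coordinates from $V_{2\nu}$. Let $H_\kappa$ be its coordinate hyperplane. By the description of the vectors $q_k$ in Section 2.3,
$$\|q_k\|^2\le\Phi_+\ \text{ for }k<\kappa,\qquad\|q_k\|^2\le\Phi_-\ \text{ for }k\ge\kappa .$$

Consider any shortest tour of the hyperplanes. Its marker coordinate vanishes at $x_\kappa$.

- If $g_n<0$, then $\Phi_+<\Phi$. By Lemma 1, all links before $x_\kappa$ are zero. So the marker coordinate of $x_1$ is 0.
- If $g_n>0$, then $\Phi_-<\Phi$, and all links after $x_\kappa$ are zero. The links with $q_k=p_1(z^{(a)})$, $a\ge1$, are zero too. Every nonzero link has direction $q_k/\sqrt\Phi$, where $q_k$ has marker coordinate 1. So the marker coordinate of $x_1$ is $-\mathrm{OPT}/\sqrt\Phi=-M^2/\Phi_+$, which is at most $-0.9$ by (13).

Hence any point within distance $1/3$ of $x_1$ reveals the sign of $g_n$.

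Section 2.2 also applies to the family with the *smaller* value $\Phi_\sigma$, because it does not use (4). By (9) and (13), the resulting tour is longer than optimal by at most $2|w^*|\le2^{-2^n}$. By (3), the marker coordinate of its start is 0 if $g_n>0$, and at most $-0.9$ if $g_n<0$. This is the opposite of what every shortest tour does.

**Theorem 4** *With the dimension part of the input and free endpoints, it is PosSLP-hard to find a point within distance $1/3$ of the start of some shortest tour. This holds for hyperplanes with normals in $\{-1,0,1\}^d$ and unary right-hand sides.*

*Moreover, there are such instances, with size and optimal length polynomial in $n$, that have a tour of length at most $\mathrm{OPT}+2^{-2^n}$ whose start is at distance at least $0.9$ from the start of every shortest tour.*

## 5 Discussion and Open Problems

Unless PosSLP is in P, no polynomial-time algorithm in the bit model can strengthen the guarantee of [14] to exact comparison of the length, or to approximation of the position. The examples in Theorems 3 and 4 need no complexity assumption. They show that the guarantee of an $\epsilon$-approximation, with polynomially many bits of $\epsilon$, settles neither question.

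The argument of Section 3.1 applies to any rational sum of norms minimized over a rational polyhedron. So the restriction on conjugates also holds for closed tours, for positive rational link weights, and for the Weber problem. A single sphere breaks it: the distance from $(1,1)$ to the unit disk is $\sqrt2-1$. Do the spheres and link-length bounds allowed in [14] produce every positive algebraic number?

Our constructions use the free ends of the tour to impose exact linear relations. Do Theorems 2 and 3 remain true when the start and the goal are given points?

The dimension of our instances grows with the number or the program being encoded. Which lengths occur for segments in $\mathbb{R}^3$? Is exact touring PosSLP-hard in some fixed dimension?

## References

[1] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen. On the complexity of numerical analysis. *SIAM J. Comput.*, 38(5):1987–2006, 2009.

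[2] F. Ardila, M. Owen, and S. Sullivant. Geodesics in CAT(0) cubical complexes. *Adv. Appl. Math.*, 48:142–163, 2012.

[3] C. Bajaj. The algebraic complexity of shortest paths in polyhedral spaces. In *Proc. 23rd Allerton Conference on Communication, Control and Computing*, 1985.

[4] C. Bajaj. The algebraic degree of geometric optimization problems. *Discrete Comput. Geom.*, 3:177–191, 1988.

[5] D. Burago, D. Grigoriev, and A. Slissenko. Approximating shortest path for the skew lines problem in time doubly logarithmic in $1/\epsilon$. *Theor. Comput. Sci.*, 315(2-3):371–404, 2004.

[6] P. Bürgisser and G. Jindal. On the hardness of PosSLP. In *Proc. SODA*, 2024. arXiv:2307.08008.

[7] K. Casel, S. Kisfaludi-Bak, L. Kleist, J. S. K. Lamme, E. Oh, and Y. Wang. Touring a sequence of orthogonal polygons. arXiv:2605.07882, 2026.

[8] M. Dror, A. Efrat, A. Lubiw, and J. S. B. Mitchell. Touring a sequence of polygons. In *Proc. STOC*, pages 473–482, 2003.

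[9] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.*, 39(6):2531–2597, 2010.

[10] T. Krick, B. Mourrain, and A. Szanto. Univariate rational sums of squares. *Rev. Un. Mat. Argentina*, 64, 2023.

[11] D. Lind. The entropies of topological Markov shifts and a related class of algebraic integers. *Ergodic Theory Dynam. Systems*, 4:283–300, 1984.

[12] M. Owen and J. S. Provan. A fast algorithm for computing geodesic distances in tree space. *IEEE/ACM Trans. Comput. Biol. Bioinform.*, 8(1):2–13, 2011.

[13] H. Peyrl and P. A. Parrilo. Computing sum of squares decompositions with rational coefficients. *Theor. Comput. Sci.*, 409(2):269–281, 2008.

[14] V. Polishchuk and J. S. B. Mitchell. Touring convex bodies – a conic programming solution. In *Proc. 17th Canadian Conference on Computational Geometry*, 2005.

[15] B. Qi, R. Qi, and X. Chen. New approximation algorithms for touring regions. arXiv:2303.06759, 2023.

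[16] J. H. Reif and J. A. Storer. A single-exponential upper bound for finding shortest paths in three dimensions. *J. ACM*, 41(5):1013–1019, 1994.

[17] S. P. Tarasov and M. N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. *Discrete Appl. Math.*, 156(11):2070–2078, 2008.
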